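\documentclass[10pt]{article}
\usepackage{mathtools}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\avg}{avg}

\title{A C\'ea lemma in the cost norm for parabolic optimal control
on unstructured space-time meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct and analyze a least-squares scheme for parabolic tracking
problems with $L_2$-regularization and a Lipschitz diffusion coefficient.
It uses continuous elements of degree $k$ on an arbitrary shape-regular
simplicial space-time mesh with $N$ elements, and $O(N)$ explicit spline test
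functions. On convex polytopal domains, the discrete state and control are
jointly quasi-best approximations in the $L_2$-norm of the cost functional,
uniformly in the mesh and in the regularization parameter. Smooth solutions
are therefore approximated with order $k+1$. On general Lipschitz polytopes,
quasi-optimality holds in a weighted $L_2$-norm.\\[1em]
Keywords: Parabolic optimal control; Space-time finite elements;
Quasi-optimality; Parameter robustness.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We study the distributed control of a diffusion process in the cylinder
$Q=\Omega\times(0,T)$, where $\Omega\subset\R^d$, $d=1,2,3$, is a bounded
Lipschitz polytope. A target $y_d\in L_2(Q)$ and a parameter $\varrho>0$ are
prescribed, and the cost
\begin{equation}
\label{eq:cost}
 J(y,u)=\frac12\|y-y_d\|_{L_2(Q)}^2+\frac{\varrho}{2}\|u\|_{L_2(Q)}^2
\end{equation}
is to be minimized over all controls $u\in L_2(Q)$ and states $y$ related by
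\begin{equation}
\label{eq:state}
 \partial_t y-\mathrm{div}_x(\nu\nabla_x y)=u \text{ in } Q,\qquad
 y=0 \text{ on } \Sigma\cup\Sigma_0 .
\end{equation}
Here $\Sigma=\partial\Omega\times(0,T)$ and $\Sigma_t=\Omega\times\{t\}$.
Throughout, $\nu$ is Lipschitz continuous on $\overline Q$, with
$\nu\ge\nu_1>0$. The minimizer is unique, and $u=-p/\varrho$ with the
adjoint state $p$; see \cite{Lions}.

Continuous finite elements on unstructured simplicial meshes of $Q$ were
applied to this problem by Langer, Steinbach, Tr\"oltzsch and Yang
\cite{LSTY}. Langer and Schafelner \cite{LS} added a time-upwind
stabilization and proved a C\'ea-like estimate \cite[Theorem~1]{LS}. It bounds
the error in a mesh-dependent energy norm by the best approximation in a
stronger norm, and gives order $k$ for smooth solutions. The parameter
$\varrho$ is fixed there, and the constant grows like $\varrho^{-1/2}$.
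The same growth appears in the quasi-best approximation bound of Gaspoz,
Kreuzer, Veeser and Wollner \cite{GKVW}, who remove it under a smallness
condition on the mesh size in terms of $\varrho$. The methods of \cite{FK,GS},
based on first-order systems, are quasi-optimal on arbitrary meshes, in a
graph norm that includes a flux variable.

The cost \eqref{eq:cost}, however, measures state and control in $L_2(Q)$,
where the finite element spaces approximate with order $k+1$. Attaining this
order is difficult even for the state equation, because the dual solution has
only one time derivative in $L_2(Q)$. For a least-squares method on
tensor-product meshes, F\"uhrer and Gantner \cite{FG} gain the factor
$h_x+h_t^{1/2}$, which is half an order if $h_t\simeq h_x$. Ta, Nguyen and
Pham \cite{TNP} obtain the full order on quasi-uniform simplicial meshes,
provided that dual solutions whose data are the normalized errors remain
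bounded in $H^2(Q)$. Local refinement is a further obstacle. Gantner, Smeets
and Stevenson \cite{GSS} show that the usual finite element pairs for minimal
residual methods cannot be expected to be uniformly stable without time slabs.
A method that allows local refinement and is quasi-optimal in the natural norm
of the heat equation is given in \cite{DSS}.

In this paper, we keep the trial spaces $Y_{0h}\times P_{Th}$ of \cite{LS} and
change the test functions. For convex $\Omega$, we prove
\begin{equation}
\label{eq:main}
 \|y-y_h\|^2_{L_2(Q)}+\varrho\|u-u_h\|^2_{L_2(Q)}
 \le C\inf_{\substack{v_h\in Y_{0h}\\ w_h\in P_{Th}}}
 \bigl(\|y-v_h\|^2_{L_2(Q)}+\varrho\|u-w_h\|^2_{L_2(Q)}\bigr)
\end{equation}
for all targets, all $\varrho>0$, and all shape-regular simplicial meshes,
including locally refined ones. The constant $C$ depends only on $Q$ and
$\nu$, and the number of test functions is at most proportional to the number
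of elements. For nonconvex $\Omega$, the same holds in a weighted
$L_2$-norm. We are not aware of an earlier estimate of this kind on
unstructured space-time meshes. On quasi-uniform meshes, \eqref{eq:main}
implies the bound of \cite[Theorem~1]{LS} for our scheme, with a constant
independent of $\varrho$. A change of scheme is necessary, since those of
\cite{LS,LSTY} do not satisfy \eqref{eq:main} even for fixed $\varrho$
(Proposition~\ref{prop:fail}).

Several ingredients are known. We minimize the residual in a discretized dual
norm as in \cite{Andreev}, move all derivatives to the test functions as in
\cite{DHSW}, and evaluate the dual norm by a truncated wavelet expansion as in
\cite{DKS}. Tensor-product wavelets were used for parabolic problems in
\cite{SS} and for their control in \cite{GK}. Parameter-robust formulations of
optimality systems can be found in \cite{SZ,BSZ,GKVW}. Our contribution is a
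rule that selects $O(N)$ test functions for an arbitrary shape-regular mesh,
together with the proof that they suffice for $L_2$-stability, uniformly in
$\varrho$.

\section{Space-Time Finite Element Discretization}
\label{sec:disc}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of
$L_2$, $\|\cdot\|_G$ for the norm of $L_2(G)$, and $\nabla$ for the space-time
gradient. Let $Y_0$ and $P_T$ consist of the functions in
$L_2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ that vanish at $t=0$ and
$t=T$, respectively. Set
\[
 A=\partial_t-\mathrm{div}_x(\nu\nabla_x\,\cdot\,),\qquad
 A^*=-\partial_t-\mathrm{div}_x(\nu\nabla_x\,\cdot\,),\qquad
 \kappa=\varrho^{-1/2}.
\]
The pair $(y,p)\in Y_0\times P_T$ solves the reduced optimality system
\begin{equation}
\label{eq:opt}
 Ay+\kappa^2p=0,\qquad A^*p-y=-y_d .
\end{equation}

Let $\mathcal T_h$ be a conforming, shape-regular mesh of $Q$ with $N$
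simplices $K$ of diameter $h_K$, and let $h=\max h_K$ and
$h_{\min}=\min h_K$. The spaces $Y_{0h}\subset Y_0$ and $P_{Th}\subset P_T$
consist of the continuous piecewise polynomials of degree $k\ge1$ that vanish
on $\Sigma\cup\Sigma_0$ and $\Sigma\cup\Sigma_T$, respectively. The constants
hidden in $\lesssim$ and $\simeq$ may depend on $Q$, $\nu$, $k$ and the shape
regularity, but not on $\varrho$ or on the parameter $M$ introduced below.
Let $\hh$ be the continuous piecewise linear function whose value at a vertex
is the largest diameter of an adjacent element. Then $\hh\simeq h_K$ on $K$,
and $|\nabla\hh|\lesssim1$.

Let $\delta(x)$ be the distance from $x$ to the corners ($d=2$) or edges
($d=3$) of $\Omega$, and let $\delta=1$ for $d=1$. We use the norm
\[
 \tn{(v,q)}^2=\|\delta^{-\beta}v\|^2+\varrho^{-1}\|\delta^{-\beta}q\|^2,
 \qquad
 \beta=\begin{cases}0&\text{if $\Omega$ is convex},\\
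 1&\text{otherwise}.\end{cases}
\]
Since $\dist(\cdot,\partial\Omega)\lesssim\delta$, Hardy's inequality gives
\begin{equation}
\label{eq:hardy}
 \|\delta^{-1}v\|\lesssim\|\nabla_xv\|\qquad
 \forall v\in L_2(0,T;H_0^1(\Omega)).
\end{equation}
In particular, $\tn{\cdot}$ is finite on $Y_0\times P_T$.

The test functions are built from the cubic B-spline $\psi^0$ and an
associated biorthogonal spline wavelet $\psi^1$ of Cohen, Daubechies and
Feauveau \cite{CDF}, chosen such that the dual functions are continuous.
We have $\int\psi^1=0$, and the primal and dual functions are supported in
some interval $[-n_0,n_0]$. Put $C_*=4n_0+6$.

We first cover $Q$ by patches that do not depend on the mesh. Any two distinct
faces $F,F'$ of $\Omega$ satisfy
$\delta\lesssim\dist(\cdot,F)+\dist(\cdot,F')$. For a small fixed $c>0$,
Whitney's construction therefore yields points $X_m=(x_m,t_m)\in Q$, radii
$s_m=c\,\delta(x_m)\le1$, and smooth functions $\zeta_m$ with the following
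properties.
\begin{itemize}
\item $\sum_m\zeta_m=1$ on $Q$, $\zeta_m$ is supported in $B_m=B(X_m,s_m)$,
and $|\nabla^j\zeta_m|\lesssim s_m^{-j}$ for $j\le2$.
\item The balls $B_m^*=B(X_m,C_*s_m)$ have bounded overlap, and
$\delta\simeq s_m$ on $B_m^*$.
\item $B_m^*$ meets at most one lateral face of $Q$, and at most one of
$\Sigma_0$ and $\Sigma_T$.
\end{itemize}
We call the hyperplanes of the faces that meet $B_m^*$ the \emph{walls} of the
patch. There are at most two, and they are orthogonal. On each patch, we apply
a rigid motion in $x$ and a shift in $t$ so that the walls become coordinate
planes. In these coordinates, $G_m$ is the union of the cubes of the grid
$s_m\mathbb Z^{d+1}$ that lie in $Q\cap B_m^*$, up to null sets.

A \emph{box} of the $m$th patch is a set
\[
 R=r\bigl(n+[0,1)^d\bigr)\times\tau\bigl(n'+[0,1)\bigr),\qquad
 r,\tau\in\{2^{-j}s_m:\ j\ge0\},
\]
with $n\in\mathbb Z^d$ and $n'\in\mathbb Z$. Its shorter side is
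$\ell=\min\{r,\tau\}$. Let $\varepsilon\in\{0,1\}^d$ and
$\varepsilon'\in\{0,1\}$, where $\varepsilon=0$ is admitted only if $r=s_m$,
and $\varepsilon'=0$ only if $\tau=s_m$. For
$\alpha=(m,R,\varepsilon,\varepsilon')$, we set $R_\alpha=R$ and
\[
 \Psi_\alpha=|R|^{-1/2}\psi^{\varepsilon'}\Bigl(\frac t\tau-n'\Bigr)
 \prod_{i=1}^d\psi^{\varepsilon_i}\Bigl(\frac{x_i}r-n_i\Bigr),
 \qquad
 \gamma_\alpha=s_m^\beta\,(r^{-2}+\tau^{-1}+\kappa).
\]
Replacing $\psi^0,\psi^1$ by the Haar scaling function and the Haar wavelet
gives functions $\chi_\alpha$. For each $m$, they form an orthonormal basis of
$L_2(\R^{d+1})$.

We use the following standard fact \cite[Chapter~3]{Cohen}. For $j=0,1,2$, the
spatial factors of the $\Psi_\alpha$, normalized in $L_2$ and multiplied by
$r^j$, form a Riesz basis of $H^j(\R^d)$ with the norm
$(\|\nabla_x^jg\|^2+s_m^{-2j}\|g\|^2)^{1/2}$. The same holds for the temporal
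factors, and the constants are independent of $s_m$ by scaling. Taking tensor
products, we see that every $g$ on $\R^{d+1}$ for which
\[
 \mathcal N_m(g)^2=\|\nabla_x^2g\|^2+\|\partial_tg\|^2
 +(s_m^{-4}+\kappa^2)\|g\|^2
\]
is finite has an expansion, convergent in $\mathcal N_m$, with
\begin{equation}
\label{eq:riesz}
 g=\sum_\alpha c_\alpha\Psi_\alpha,\qquad
 \sum_\alpha\gamma_\alpha^2c_\alpha^2\lesssim s_m^{2\beta}\mathcal N_m(g)^2 .
\end{equation}
Let $\Lambda_m$ contain those $\alpha$ for which $\Psi_\alpha$ is supported in
$B(X_m,(C_*-2)s_m)$, and let $\Lambda=\bigcup_m\Lambda_m$. If $g$ is supported
in $B(X_m,4s_m)$, then only indices from $\Lambda_m$ occur in
\eqref{eq:riesz}, by the choice of $C_*$.

Boundary conditions are imposed by reflection. Let $\sigma$ run through the
group, of order at most four, generated by the reflections in the walls. For
$\alpha\in\Lambda_m$, we define
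\begin{equation}
\label{eq:fold}
 w_\alpha^T=\sum_\sigma\mathrm{sgn}_T(\sigma)\,\Psi_\alpha\circ\sigma,\qquad
 w_\alpha^0=\sum_\sigma\mathrm{sgn}_0(\sigma)\,\Psi_\alpha\circ\sigma
 \qquad\text{on } Q\cap B_m^*,
\end{equation}
and extend by zero to $Q$. The signs are multiplicative. For a single
reflection, $\mathrm{sgn}_T$ is $-1$ if the wall is lateral or contains
$\Sigma_T$, and $+1$ if it contains $\Sigma_0$. For $\mathrm{sgn}_0$, the roles
of $\Sigma_0$ and $\Sigma_T$ are exchanged. Since
$|\sigma X-X_m|\ge|X-X_m|$ for $X\in Q\cap B_m^*$, each summand in
\eqref{eq:fold} is supported in $\overline{G}_m\cap B(X_m,(C_*-2)s_m)$. Thus
$w^T_\alpha\in P_T$ and $w^0_\alpha\in Y_0$ are piecewise polynomials of class
$C^2(\overline Q)$. With $z=\kappa q$, we introduce the vectors
\[
 b_\alpha(v,q)=\frac1{\gamma_\alpha}
 \begin{pmatrix}(v,A^*w_\alpha^T)+\kappa(z,w_\alpha^T)\\
 (z,Aw_\alpha^0)-\kappa(v,w_\alpha^0)\end{pmatrix},\qquad
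 f_\alpha=\frac1{\gamma_\alpha}
 \begin{pmatrix}0\\-\kappa(y_d,w_\alpha^0)\end{pmatrix}.
\]
Integration by parts in \eqref{eq:opt} shows that
\begin{equation}
\label{eq:cons}
 b_\alpha(y,p)=f_\alpha\qquad\forall\alpha\in\Lambda .
\end{equation}

The mesh enters through the choice of finitely many of these equations.
Let $M\ge2$. A box $R\subset G_m$ with shorter side $\ell$ is \emph{marked} if
\begin{equation}
\label{eq:mark}
 \bigl|\{X\in R:\ \hh(X)\le M\ell\}\bigr|\ \ge\ |R|/M .
\end{equation}
An index $\alpha\in\Lambda_m$ with sides $r,\tau$ belongs to $\Lambda_h$ if
the support of some $\Psi_\alpha\circ\sigma$ meets a marked box of the same
patch whose sides $r',\tau'$ satisfy $r'/r,\ \tau'/\tau\in[1/M,M]$. The set
$\Lambda_h$ does not depend on $\varrho$.

\begin{lemma}
\label{lem:count}
$\#\Lambda_h\lesssim C(M)\,N$.
\end{lemma}
\begin{proof}
By \eqref{eq:mark}, the marked boxes in $G_m$ with given sides $r,\tau$ have
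total volume at most $M|G_m\cap\{\hh\le M\ell\}|$. The sum of $(r^d\tau)^{-1}$
over all pairs of sides with $\min\{r,\tau\}=\ell$ is $\lesssim\ell^{-d-1}$.
Hence the number of marked boxes is bounded by a multiple of
\[
 M\sum_m\int_{G_m}\sum_{\ell\ge\hh/M}\ell^{-d-1}
 \lesssim M^{d+2}\int_Q\hh^{-d-1}\lesssim M^{d+2}N .
\]
Each marked box contributes a number of indices bounded in terms of $M$.
\end{proof}

We minimize $\sum_{\alpha\in\Lambda_h}|b_\alpha(v_h,q_h)-f_\alpha|^2$ over the
finite element spaces. With
\[
 a_h(y,p;v,q)=\sum_{\alpha\in\Lambda_h}b_\alpha(y,p)\cdot b_\alpha(v,q),
 \qquad
 L_h(v,q)=\sum_{\alpha\in\Lambda_h}f_\alpha\cdot b_\alpha(v,q),
\]
this amounts to finding $(y_h,p_h)\in Y_{0h}\times P_{Th}$ such that
\begin{equation}
\label{eq:fem}
 a_h(y_h,p_h;v_h,q_h)=L_h(v_h,q_h)\qquad
 \forall(v_h,q_h)\in Y_{0h}\times P_{Th}.
\end{equation}
The discrete control is $u_h=-p_h/\varrho$. From \eqref{eq:cons}, we obtain
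\begin{equation}
\label{eq:go}
 a_h(y-y_h,p-p_h;v_h,q_h)=0\qquad\forall(v_h,q_h)\in Y_{0h}\times P_{Th}.
\end{equation}

\section{Discretization Error Estimates}
\label{sec:err}
The analysis has two parts. The sum of $|b_\alpha|^2$ over all of $\Lambda$ is
equivalent to $\tn{\cdot}^2$, and for finite element functions the terms
outside $\Lambda_h$ are small. We begin with a dual problem.

\begin{lemma}
\label{lem:dual}
For $f,\tilde f\in L_2(Q)$, there are $w\in P_T$ and $\tilde w\in Y_0$ with
\begin{equation}
\label{eq:dual}
 A^*w-\kappa\tilde w=f,\qquad A\tilde w+\kappa w=\tilde f,
\end{equation}
and
\[
 \sum_ms_m^{2\beta}\bigl(\mathcal N_m(\zeta_mw)^2
 +\mathcal N_m(\zeta_m\tilde w)^2\bigr)
 \lesssim\|\delta^\beta(f,\tilde f)\|^2,
\]
where the norms are taken over $Q$.
\end{lemma}
\begin{proof}
Since $(A^*w,\tilde w)=(w,A\tilde w)$, every solution of \eqref{eq:dual}
satisfies
\begin{equation}
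\label{eq:skew}
 \|A^*w\|^2+\|A\tilde w\|^2+\kappa^2\|w\|^2+\kappa^2\|\tilde w\|^2
 =\|f\|^2+\|\tilde f\|^2 .
\end{equation}
The system is solvable for $\kappa=0$, and hence for every $\kappa$ by the
method of continuity.

For Lipschitz $\nu$, maximal parabolic regularity \cite{Dier} states that
$\|\partial_tg\|+\|\nabla_xg\|\lesssim\|A^*g\|$ if $g\in P_T$ and
$A^*g\in L_2(Q)$. The equation then gives
\begin{equation}
\label{eq:maxreg}
 \|\partial_tg\|+\|\nabla_xg\|+\|\Delta_xg\|\lesssim\|A^*g\|,
\end{equation}
and the same holds for $A$ on $Y_0$. The pair $(\zeta_mw,\zeta_m\tilde w)$
solves \eqref{eq:dual} with right-hand sides $\zeta_m(f,\tilde f)$ plus
commutator terms. Moreover,
$\|\nabla_x^2(\zeta_mw)\|=\|\Delta_x(\zeta_mw)\|$ by odd reflection in the
lateral wall, if there is one, and likewise for $\tilde w$. Thus
\eqref{eq:skew} and \eqref{eq:maxreg} yield
\[
 \mathcal N_m(\zeta_mw)+\mathcal N_m(\zeta_m\tilde w)\lesssim
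 \|(f,\tilde f)\|_{B_m}+s_m^{-1}\|\nabla_x(w,\tilde w)\|_{B_m}
 +s_m^{-2}\|(w,\tilde w)\|_{B_m},
\]
with $B_m$ intersected with $Q$. By the bounded overlap, it remains to prove
\begin{equation}
\label{eq:lower}
 \|\delta^{\beta-1}\nabla_x(w,\tilde w)\|+\|\delta^{\beta-2}(w,\tilde w)\|
 \lesssim\|\delta^\beta(f,\tilde f)\| .
\end{equation}
For $\beta=1$, we test \eqref{eq:dual} with $(w,\tilde w)$. The coupling terms
cancel, so that
$\nu_1\|\nabla_x(w,\tilde w)\|^2\le(f,w)+(\tilde f,\tilde w)$, and
\eqref{eq:lower} follows from \eqref{eq:hardy}.

For $\beta=0$, the domain is convex, and
$\|g\|_{H^2(\Omega)}\lesssim\|\Delta_xg\|_\Omega$ for $g\in H^1_0(\Omega)$
with $\Delta_xg\in L_2(\Omega)$; see \cite[Chapter~3]{Grisvard}. In view of
\eqref{eq:skew} and \eqref{eq:maxreg}, this settles $d=1$. For $d\ge2$, it
suffices to show
\begin{equation}
\label{eq:hardy2}
 \|\delta^{-1}\nabla_xg\|_\Omega+\|\delta^{-2}g\|_\Omega
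 \lesssim\|\nabla_x^2g\|_\Omega\qquad
 \forall g\in H^2(\Omega)\cap H^1_0(\Omega).
\end{equation}
This inequality is familiar from Kondrat'ev's theory \cite{Kondratiev}. We
prove it with maximal functions, as in \cite{Hajlasz}. For $x\in\Omega$, let
$D_x=\Omega\cap B(x,2\delta(x))$, and let $a$ be a nearest corner or edge
point. It lies on two nonparallel faces $F_1,F_2$. The convex set $D_x$
contains the image of $\Omega$ under the homothety with center $a$ and ratio
$\delta(x)/\diam\Omega$. Hence $D_x$ contains a ball of radius
$\simeq\delta(x)$, and its boundary contains parts of $F_1$ and $F_2$ of
measure $\simeq\delta(x)^{d-1}$. The Sobolev--Friedrichs inequality
\[
 (\avg_{D_x}|\phi|^2)^{1/2}\lesssim
 \delta(x)\,(\avg_{D_x}|\nabla_x\phi|^{3/2})^{2/3}
\]
therefore holds uniformly in $x$ for all $\phi\in H^1(\Omega)$ that vanish on
$F_1$ or on $F_2$. We apply it to $g$ and to the derivatives of $g$ along
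$F_1$ and $F_2$, which span all first derivatives. With the maximal operator
$\mathcal M$, this gives
\[
 \delta(x)^{-2}\avg_{D_x}|\nabla_xg|^2+\delta(x)^{-4}\avg_{D_x}|g|^2
 \lesssim\bigl(\mathcal M(1_\Omega|\nabla_x^2g|^{3/2})(x)\bigr)^{4/3}.
\]
If $|x-x'|<\delta(x')/2$, then $x'\in D_x$ and $\delta(x)\simeq\delta(x')$.
Integration over $x$, Fubini's theorem, and the boundedness of $\mathcal M$ on
$L_{4/3}$ prove \eqref{eq:hardy2}.
\end{proof}

Next, we examine the structure of $b_\alpha$. Fix $m$, $\sigma$ and $i$, and
let $(g_\alpha)$ be one of the families
\[
 \Psi_\alpha\circ\sigma,\qquad \tau\,\partial_t(\Psi_\alpha\circ\sigma),\qquad
 r\,\partial_{x_i}(\Psi_\alpha\circ\sigma),\qquad
 r^2\partial_{x_i}^2(\Psi_\alpha\circ\sigma).
\]
We expand $\mathrm{div}_x(\nu\nabla_xw)=\nu\Delta_xw+\nabla_x\nu\cdot\nabla_xw$
and use $r^{-1}\le\ell^{1/2}(r^{-2}+\tau^{-1})$. For $\alpha\in\Lambda_m$, each
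component of $s_m^\beta b_\alpha(v,q)$ is then a sum of a bounded number of
terms $\eta_\alpha(1_{G_m}f,g_\alpha)$, where $f$ does not depend on $\alpha$,
and
\begin{equation}
\label{eq:terms}
\begin{aligned}
 &\text{either}&& f\in\{v,\ z,\ \nu v,\ \nu z\}
   &&\text{and}&& |\eta_\alpha|\le1,\\
 &\text{or}&& f\in\{v\,\partial_{x_i}\nu,\ z\,\partial_{x_i}\nu\}
   &&\text{and}&& |\eta_\alpha|\le\ell^{1/2}.
\end{aligned}
\end{equation}
We compare these terms with Haar coefficients. Let $U_m(f)$ be the sum of
$(f,\chi_\alpha)^2$ over all indices of the $m$th patch whose box lies in
$G_m$ and is not marked.

\begin{lemma}
\label{lem:gram}
For $f\in L_2(G_m)$, extended by zero,
\[
 \sum_{\alpha\in\Lambda_m}(f,g_\alpha)^2\lesssim\|f\|^2,\qquad
 \sum_{\alpha\in\Lambda_m\setminus\Lambda_h}(f,g_\alpha)^2
 \lesssim M^{-1}\|f\|^2+U_m(f).
\]
\end{lemma}
\begin{proof}
The matrix $\Gamma$ with entries $(g_\alpha,\chi_{\alpha'})$ maps the Haar
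coefficients of $f$ to the numbers $(f,g_\alpha)$. It is a tensor product
$\Gamma^x\otimes\Gamma^t$. Consider the block of $\Gamma^x$ that couples
factors $g$ of side $r$ with Haar functions $\chi$ of side $r'$. Each $g$ has
a support of diameter $\lesssim r$, satisfies
$|g|+r|\nabla_xg|\lesssim r^{-d/2}$, and has mean zero if $r<s_m$.

If $r'<r$, then $\chi$ has mean zero, and the entries are
$\lesssim(r'/r)^{d/2+1}$. There are $\lesssim(r/r')^d$ nonzero entries per row
and $\lesssim1$ per column. If $r<r'$, the entries are $\lesssim(r/r')^{d/2}$,
and they vanish unless the support of $g$ meets a jump of $\chi$. There are
then $\lesssim1$ nonzero entries per row and $\lesssim(r'/r)^{d-1}$ per
column. For $r=r'$, the entries and both counts are $\lesssim1$. By Schur's
test, the block has norm $\lesssim\min\{r/r',r'/r\}^{1/2}$ in all cases.

It follows that $\Gamma^x$ is bounded, and that deleting the blocks with
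$r'/r\notin[1/M,M]$ changes it by $\lesssim M^{-1/2}$ in norm. The same applies
to $\Gamma^t$. Thus $\Gamma$ is bounded, and the tensor product $\Gamma_M$ of
the truncated matrices satisfies $\|\Gamma-\Gamma_M\|\lesssim M^{-1/2}$. By the
definition of $\Lambda_h$, a row $\alpha\in\Lambda_m\setminus\Lambda_h$ of
$\Gamma_M$ has no entry in the column of a marked box. Finally, the Haar
coefficients of $f$ vanish for boxes outside $G_m$.
\end{proof}

\begin{lemma}
\label{lem:frame}
There are $\mu_b,\mu_c>0$, depending only on $Q$ and $\nu$, such that
\[
 2\mu_c\tn{(v,q)}^2\le\sum_{\alpha\in\Lambda}|b_\alpha(v,q)|^2
 \le\mu_b\tn{(v,q)}^2
\]
whenever $\tn{(v,q)}<\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:terms} and Lemma~\ref{lem:gram}, the sum over $\Lambda_m$ is
$\lesssim s_m^{-2\beta}\|(v,z)\|_{G_m}^2$. This gives the upper bound.

For the lower bound, we may assume by density that $v$ and $z$ vanish where
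$\delta$ is small. Then only finitely many patches contribute. Let
$(w,\tilde w)$ solve \eqref{eq:dual} with
$(f,\tilde f)=\delta^{-2\beta}(v,z)$. We extend $\zeta_mw$ across the $j\le2$
walls that meet $B_m$, by reflection with the signs $\mathrm{sgn}_T$, and
divide by $2^j$. The result $g$ is supported in $B(X_m,4s_m)$. Since $w$
vanishes on the faces where the reflection is odd, we have
$\mathcal N_m(g)\le\mathcal N_m(\zeta_mw)$. Moreover,
$\sum_\sigma\mathrm{sgn}_T(\sigma)\,g\circ\sigma=\zeta_mw$ on $Q\cap B_m^*$.
We treat $\zeta_m\tilde w$ in the same way. Then \eqref{eq:riesz} and
Lemma~\ref{lem:dual} give
\[
 \zeta_mw=\sum_{\alpha\in\Lambda_m}c_\alpha w_\alpha^T,\quad
 \zeta_m\tilde w=\sum_{\alpha\in\Lambda_m}\tilde c_\alpha w_\alpha^0,\quad
 \sum_{\alpha\in\Lambda}\gamma_\alpha^2(c_\alpha^2+\tilde c_\alpha^2)
 \lesssim\tn{(v,q)}^2,
\]
where the expansions converge in $\mathcal N_m$. Consequently,
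\[
 \tn{(v,q)}^2=(v,A^*w-\kappa\tilde w)+(z,A\tilde w+\kappa w)
 =\sum_{\alpha\in\Lambda}\gamma_\alpha\,
 (c_\alpha,\tilde c_\alpha)\cdot b_\alpha(v,q),
\]
and the Cauchy--Schwarz inequality gives the lower bound. Neither the mesh nor
$k$ has entered these estimates.
\end{proof}

The next lemma explains the marking rule. An unmarked box may contain elements
that are much smaller than its sides, but they occupy only a small part of it.
We show that the total contribution of such boxes is small, with no factor
counting the levels.

\begin{lemma}
\label{lem:haar}
If $M$ is large enough in terms of $Q$ and the shape regularity, then
\[
 \sum_ms_m^{-2\beta}U_m(f)\lesssim M^{-1/2}\|\delta^{-\beta}v_h\|^2
\]
for all $v_h\in Y_{0h}\cup P_{Th}$ and $f\in\{v_h,\nu v_h\}$.
\end{lemma}
\begin{proof}
Fix $m$, and let $\Pi_\ell$ denote averaging over the grid cubes of side
$\ell$ in $G_m$. Set $f_\ell=(\Pi_{\ell/2}-\Pi_\ell)f$ for $\ell<s_m$, and
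$f_{s_m}=\Pi_{s_m/2}f$. The Haar functions with $r,\tau\ge\ell$ span the range
of $\Pi_{\ell/2}$. Hence $\sum_\ell\|f_\ell\|^2=\|f\|_{G_m}^2$, and
$(f,\chi_\alpha)=(f_\ell,\chi_\alpha)$ if $R_\alpha\subset G_m$ has shorter
side $\ell$. We split $f_\ell$ into its parts inside and outside
$E_\ell=G_m\cap\{\hh\le M\ell\}$.

\emph{Step 1: the part $g=1_{E_\ell}f_\ell$.} We claim that the sum of
$(g,\chi_\alpha)^2$ over the unmarked boxes with shorter side $\ell$ is
$\lesssim M^{-1/2}\|g\|^2$. The argument uses a Bellman function in the manner
of \cite{NTV}.

Consider first the boxes with $\tau=\ell\le r$. Fix a temporal Haar function
on an interval $I'$ of length $\ell$; there are at most two for each $I'$. Fix
also a spatial grid cube $I_0$ of side $s_m$ with
$R_0=I_0\times I'\subset G_m$. The boxes $R=I\times I'\subset R_0$ form a tree
in which each box has $2^d\le8$ children $R'$. Let $a_R$ be the mean over $R$
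of $g$ times the sign of the temporal Haar function, and let
$\theta_R=|R\cap E_\ell|/|R|$. Since $g$ vanishes outside $E_\ell$,
\begin{equation}
\label{eq:cs}
 |R|\,a_R^2\le\theta_R\|g\|_R^2 .
\end{equation}
The squares $(g,\chi_\alpha)^2$ with $R_\alpha=R$, $\varepsilon\ne0$ and the
fixed temporal factor add up to
\[
 V_R=\sum_{R'}|R'|\,(a_{R'}-a_R)^2 .
\]
The only remaining index has $R_\alpha=R_0$ and $\varepsilon=0$. It contributes
$|R_0|a_{R_0}^2$, which is at most $M^{-1}\|g\|_{R_0}^2$ if $R_0$ is unmarked.

Let $\mathcal B(a,\theta)=a^2\theta^{-1/2}$ and $\mathcal B(0,0)=0$. The second
derivative of $\mathcal B$ in the direction $(\dot a,\dot\theta)$ is
\[
 \theta^{-1/2}\bigl(2\dot a^2-2\dot a\xi+\tfrac34\xi^2\bigr)
 \ge\tfrac23\theta^{-1/2}\dot a^2,\qquad \xi=a\dot\theta/\theta .
\]
For $\theta_R>0$, we apply Taylor's formula on the segment from
$(a_R,\theta_R)$ to $(a_{R'},\theta_{R'})$, on which $\theta\le8\theta_R$. If
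$\theta_{R'}=0$, then $a_{R'}=0$, and $\mathcal B$ is continuous on the closed
segment. The linear terms cancel when we sum over the children. Therefore
\[
 \sum_{R'}|R'|\,\mathcal B(a_{R'},\theta_{R'})-|R|\,\mathcal B(a_R,\theta_R)
 \ge\tfrac19\,\theta_R^{-1/2}V_R .
\]
If $\theta_R=0$, the left-hand side and $V_R$ vanish. By \eqref{eq:cs}, the sum
of $|R|\mathcal B(a_R,\theta_R)$ over any one generation is at most
$\|g\|_{R_0}^2$. Unmarked boxes have $\theta_R<1/M$, so telescoping gives
\[
 \sum_{R\text{ unmarked}}V_R\le9M^{-1/2}\|g\|_{R_0}^2 .
\]
We sum over $I_0$ and the temporal factors. For the boxes with $r=\ell<\tau$,
we fix the spatial Haar factor, of which there are at most $2^d$ for each
cube, and subdivide in time instead. The same argument applies and proves the
claim.

\emph{Step 2: the part outside $E_\ell$.} Put
$\vartheta=\min\{1,\hh/(M\delta)\}$. Let $S$ be a grid cube of side $\ell$ in
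$G_m$ that is not contained in $E_\ell$. Since $|\nabla\hh|\lesssim1$ and $M$
is large, we have $\hh\ge M\ell/2$ on $S$, and hence
$\ell\lesssim\vartheta\delta$ on $S$. If $\ell=s_m$, this gives
$\|f_\ell\|_S\le\|f\|_S\lesssim\|\vartheta f\|_S$. If $\ell<s_m$, Poincar\'e's
inequality gives $\|f_\ell\|_S\lesssim\ell\|\nabla f\|_S$. At each point, the
squares of the sides $\ell$ that occur add up to
$\lesssim(\vartheta\delta)^2$. Together with Step~1, we obtain
\begin{equation}
\label{eq:step2}
 \sum_ms_m^{-2\beta}U_m(f)\lesssim M^{-1/2}\|\delta^{-\beta}f\|^2
 +\|\vartheta\delta^{-\beta}f\|^2+\|\vartheta\delta^{1-\beta}\nabla f\|^2 .
\end{equation}

\emph{Step 3: inverse inequalities.} We bound the last two terms of
\eqref{eq:step2} on each element $K$. Let $Z=\{\delta<M^{-1/2}\hh\}$. On
$K\setminus Z$, we have
\[
 \vartheta\le M^{-1/2},\qquad\vartheta\delta\lesssim h_K/M,\qquad
 \max_K\delta\le\delta+h_K\lesssim M^{1/2}\delta .
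\]
Since $\|\nabla f\|_K\lesssim h_K^{-1}\|v_h\|_K$, this set contributes
$\lesssim M^{-1}\|\delta^{-\beta}v_h\|_K^2$.

The points of $K\cap Z$ have distance $\lesssim\delta\lesssim M^{-1/2}h_K$ from
$\Sigma$, and thus from $\partial K$. So $|K\cap Z|\lesssim M^{-1/2}|K|$. For
large $M$, the shortest segment from such a point to $\Sigma$ stays in the
union $\omega_K$ of the elements touching $K$. Because $v_h=0$ on $\Sigma$,
inverse inequalities give, on $K\cap Z$,
\[
 \delta^{-\beta}|f|+\delta^{1-\beta}|\nabla f|
 \lesssim\delta^{1-\beta}h_K^{-1}\|v_h\|_{L_\infty(\omega_K)}
 \lesssim|K|^{-1/2}\|\delta^{-\beta}v_h\|_{\omega_K}.
\]
In the last step, we used that $\delta\lesssim h_K$ on $\omega_K$ if $K$ meets
$Z$. Hence $K\cap Z$ contributes
$\lesssim M^{-1/2}\|\delta^{-\beta}v_h\|^2_{\omega_K}$. Summation over $K$
completes the proof.
\end{proof}

We can now prove coercivity and the main estimate.

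\begin{theorem}
\label{thm:cea}
Let $\Omega$ be a Lipschitz polytope, let $\nu\ge\nu_1>0$ be Lipschitz
continuous, and let $\mathcal T_h$ be conforming and shape regular. There is an
$M_0$, depending only on $Q$, $\nu$, $k$ and the shape regularity, such that
the following holds for each fixed $M\ge M_0$. The scheme \eqref{eq:fem} uses
$O(N)$ test functions. For all $\varrho>0$ and $y_d\in L_2(Q)$, it has a unique
solution, and
\[
 \tn{(y-y_h,p-p_h)}\le\Bigl(1+\sqrt{\mu_b/\mu_c}\Bigr)
 \inf_{v_h\in Y_{0h},\,q_h\in P_{Th}}\tn{(y-v_h,p-q_h)} .
\]
The constants $\mu_b$ and $\mu_c$ depend only on $Q$ and $\nu$. For convex
$\Omega$, this is the unweighted estimate \eqref{eq:main}.
\end{theorem}
\begin{proof}
The count is Lemma~\ref{lem:count}. Let $(v_h,q_h)\in Y_{0h}\times P_{Th}$. We
claim that, for large $M$,
\begin{equation}
\label{eq:tail}
 \sum_{\alpha\in\Lambda\setminus\Lambda_h}|b_\alpha(v_h,q_h)|^2
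 \lesssim M^{-1/2}\tn{(v_h,q_h)}^2 .
\end{equation}
For the terms of the first kind in \eqref{eq:terms}, this follows from
Lemmas~\ref{lem:gram} and~\ref{lem:haar}. For those of the second kind, note
that every box in $G_m$ with $\ell\ge h/M$ is marked. A nonzero term with
$\alpha\notin\Lambda_h$ therefore has
$\eta_\alpha^2\le\ell<h/M\lesssim M^{-1}$, and the first estimate of
Lemma~\ref{lem:gram} suffices. This proves \eqref{eq:tail}.

By \eqref{eq:tail} and Lemma~\ref{lem:frame}, we can choose $M_0$ such that,
for $M\ge M_0$,
\begin{equation}
\label{eq:coer}
 a_h(v_h,q_h;v_h,q_h)\ge\mu_c\tn{(v_h,q_h)}^2,\qquad
 a_h(v,q;v,q)\le\mu_b\tn{(v,q)}^2 .
\end{equation}
The second inequality holds for all pairs of finite norm. The first gives
unique solvability. Now put $e_h=(y_h-v_h,p_h-q_h)$ and $e=(y-v_h,p-q_h)$. By
\eqref{eq:go}, we have $a_h(e_h;e_h)=a_h(e;e_h)$. Since $a_h$ is symmetric and
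positive semidefinite, it follows that
\[
 \mu_c\tn{e_h}^2\le a_h(e_h;e_h)\le a_h(e;e)\le\mu_b\tn{e}^2 .
\]
The triangle inequality finishes the proof.
\end{proof}

From now on, $M\ge M_0$ is fixed, and constants may depend on it. To compare
with \cite[Theorem~1]{LS}, recall that the error is measured there in the norm
\begin{align*}
 \|(v,q)\|_h^2={}&\varrho\bigl(\|v(\cdot,T)\|_\Omega^2+\|\nabla_xv\|^2
 +\lambda\|\partial_tv\|^2\bigr)\\
 &+\|q(\cdot,0)\|_\Omega^2+\|\nabla_xq\|^2+\lambda\|\partial_tq\|^2
\end{align*}
with $0<\lambda\lesssim h^2$. The best approximation is taken in a norm
$\|\cdot\|_{h,*}$, of which we only need the property
\begin{equation}
\label{eq:star}
 \|(v,q)\|_{h,*}^2\ge\|(v,q)\|_h^2
 +\lambda^{-1}\bigl(\varrho\|v\|^2+\|q\|^2\bigr).
\end{equation}

\begin{corollary}
\label{cor:energy}
In addition, let $\Omega$ be convex and $\mathcal T_h$ quasi-uniform. Then,
with constants independent of $\varrho$ and $h$, and with infima over
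$Y_{0h}\times P_{Th}$,
\begin{align*}
 \|(y-y_h,p-p_h)\|_h&\lesssim\inf\|(y-v_h,p-q_h)\|_{h,*},\\
 \varrho\|y-y_h\|^2_{H^1(Q)}+\|p-p_h\|^2_{H^1(Q)}
 &\lesssim\inf\bigl(\varrho\|y-v_h\|^2_{H^1(Q)}
 +\|p-q_h\|^2_{H^1(Q)}\bigr).
\end{align*}
\end{corollary}
\begin{proof}
Here $\varrho\tn{(v,q)}^2=\varrho\|v\|^2+\|q\|^2$. With $e_h$ and $e$ as above,
inverse inequalities bound both squared norms of $e_h$ by a multiple of
$h^{-2}\varrho\tn{e_h}^2\lesssim h^{-2}\varrho\tn{e}^2$. The first estimate now
follows from \eqref{eq:star}. For the second, we take for $v_h$ and $q_h$ the
Scott--Zhang projections \cite{ScottZhang} that preserve the homogeneous
boundary values. They satisfy
$h^{-1}\|y-v_h\|+\|y-v_h\|_{H^1(Q)}\lesssim\inf_{v\in Y_{0h}}\|y-v\|_{H^1(Q)}$,
and likewise for $p$.
\end{proof}

\section{Algebraic System and Examples}
\label{sec:ex}
In the nodal bases, \eqref{eq:fem} is a linear system with the symmetric
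positive definite matrix $\mathbf K_h=\mathbf B_h^\top\mathbf B_h$. The
rectangular matrix $\mathbf B_h$ contains the values of the $b_\alpha$,
$\alpha\in\Lambda_h$, on the basis functions. We assume exact integration. For
convex $\Omega$, \eqref{eq:coer} shows that $\mathbf K_h$ is spectrally
equivalent to the block-diagonal mass matrix with the weights $1$ and
$\varrho^{-1}$, and hence to its diagonal. With this diagonal as
preconditioner, the conjugate gradient method converges at a rate that is
independent of the mesh size, of local refinement, and of $\varrho$.

One iteration costs $O(NL^2)$ operations, where $L=1+|\log h_{\min}|$. To see
this, we count the pairs $(K,\alpha)$ for which $K$ meets the support of a
test function with index $\alpha\in\Lambda_h$. Consider first $h_K\le\ell$. A
given $K$ meets $O(1)$ patches with $s_m\ge h_K$, because these have comparable
radii. On each of them, there are $O(L^2)$ pairs of sides $r,\tau\ge h_K$, and
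$O(1)$ indices for each pair. Now consider $h_K>\ell$. The support is covered
by $O(|R_\alpha|\ell^{-d-1})$ grid cubes of side $\ell$ in $G_m$. Each of them
meets $O(1)$ such elements, because $\hh$ is Lipschitz continuous. For each
$\ell$ and $m$, only $O(L)$ pairs of sides occur, so the proof of
Lemma~\ref{lem:count} gives
$\sum_{\alpha\in\Lambda_h}|R_\alpha|\ell^{-d-1}=O(NL)$. Thus $\mathbf B_h$ has
$O(NL^2)$ nonzero entries.

We now apply Theorem~\ref{thm:cea} to three kinds of targets. The first two
correspond to the benchmarks of \cite{LS}.

\subsection{Smooth Solutions}
Let $\Omega$ be convex, and let $y,p\in H^{l+1}(Q)$ with $0\le l\le k$. The
Scott--Zhang estimates yield
\begin{equation}
\label{eq:rate}
 \|y-y_h\|+\varrho^{1/2}\|u-u_h\|\lesssim
 h^{l+1}\bigl(\|y\|_{H^{l+1}(Q)}+\varrho^{1/2}\|u\|_{H^{l+1}(Q)}\bigr).
\end{equation}
This is one order more than the bound for these errors that follows from
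\cite{LS} under the same regularity.

On a nonconvex polytope, let $y,p\in W^{k+1}_\infty(Q)$. The Lagrange
interpolation errors are then $O(h^k\min\{h,\delta\})$ pointwise. Since
$\int_Q\min\{1,h/\delta\}^2\lesssim h^2(1+|\log h|)$, we obtain
$\tn{(y-y_h,p-p_h)}=O(h^{k+1}(1+|\log h|)^{1/2})$.

\subsection{Discontinuous Target}
The norms on the right-hand side of \eqref{eq:rate} depend on $\varrho$. The
following bounds involve only the data.

\begin{corollary}
\label{cor:data}
Let $\Omega$ be convex. For all $y_d\in L_2(Q)$ and $\varrho>0$,
\begin{equation}
\label{eq:L2data}
 \varrho^{1/2}\|y-y_h\|+\|p-p_h\|\lesssim h\,\|y_d\| .
\end{equation}
If $\nu=1$, then also
\begin{equation}
\label{eq:Kfun}
 \|y-y_h\|+\varrho^{1/2}\|u-u_h\|\lesssim
 \inf_{g\in H^1_0(Q)}\bigl(\|y_d-g\|+h\|\nabla g\|\bigr).
\end{equation}
\end{corollary}
\begin{proof}
With $z=\kappa p$, the pair $(w,\tilde w)=(z,y)$ solves \eqref{eq:dual} for
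$f=-\kappa y_d$ and $\tilde f=0$. By \eqref{eq:skew} and \eqref{eq:maxreg},
\begin{equation}
\label{eq:apriori}
 \|(y,z)\|\le\|y_d\|,\qquad\|(y,z)\|_{H^1(Q)}\lesssim\kappa\|y_d\| .
\end{equation}
Thus \eqref{eq:L2data} follows from \eqref{eq:rate} with $l=0$.

Theorem~\ref{thm:cea} and \eqref{eq:apriori} also bound the left-hand side of
\eqref{eq:Kfun} by a multiple of $\|y_d\|$. By linearity and \eqref{eq:rate},
it remains to show that $\|\nabla(y,z)\|\lesssim\|\nabla g\|$ if
$y_d=g\in H^1_0(Q)$. We expand in Dirichlet eigenfunctions of $-\Delta_x$. The
first bound in \eqref{eq:apriori} holds for each mode, which gives
$\|\nabla_x(y,z)\|\le\|\nabla_xg\|$. For an eigenvalue $\mu$, put
$\omega^2=\mu^2+\kappa^2$. The coefficients, again denoted by $y,z,g$, satisfy
$g(0)=g(T)=0$ and
\begin{align*}
 -y''+\omega^2y&=\kappa^2g, & y(0)&=0, & y'(T)&=-\mu y(T),\\
 -z''+\omega^2z&=-\kappa(g'+\mu g), & z(T)&=0, & z'(0)&=\mu z(0).
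\end{align*}
We test these equations with $y-\kappa^2\omega^{-2}g$ and
$z+\kappa\mu\,\omega^{-2}g$, respectively. The boundary terms are nonnegative.
Using Young's inequality in the second equation, we find
\[
 \|y'\|^2\le\|y'\|\,\|g'\|,\qquad
 \|z'\|^2\le\tfrac12\|z'\|\,\|g'\|+\tfrac14\|g'\|^2 .
\]
Hence $\|y'\|\le\|g'\|$ and $\|z'\|\le\|g'\|$, and we sum over the modes.
\end{proof}

Let $y_d$ be the indicator function of a ball compactly contained in $Q$, as
in the second benchmark of \cite{LS}. Mollification at a scale $\simeq h$ shows
that the right-hand side of \eqref{eq:Kfun} is $O(h^{1/2})$. The error in the
cost norm therefore has this order uniformly for all $\varrho>0$.

\subsection{Oscillating Target}
Finally, we show that the earlier schemes do not satisfy \eqref{eq:main}. Let
$Q=(0,1)^2$, $\nu=1$ and $k=1$. We divide $Q$ into squares, whose side is
denoted by $h$ in this subsection, and cut them along parallel diagonals. The
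solution $(\hat y_h,\hat p_h)\in Y_{0h}\times P_{Th}$ of \cite{LS} is
determined by
\begin{align}
 (\varrho\,\partial_t\hat y_h+\hat p_h,v_h+\lambda\partial_tv_h)
 +\varrho(\partial_x\hat y_h,\partial_xv_h)&=0,\label{eq:old1}\\
 -(\partial_t\hat p_h,q_h-\lambda\partial_tq_h)
 +(\partial_x\hat p_h,\partial_xq_h)
 &=(\hat y_h-y_d,q_h-\lambda\partial_tq_h)\label{eq:old2}
\end{align}
for all $(v_h,q_h)\in Y_{0h}\times P_{Th}$. The choice $\lambda=0$ gives the
scheme of \cite{LSTY}.

\begin{proposition}
\label{prop:fail}
Fix $\varrho>0$ and $c_0>0$, and let $0\le\lambda\le c_0h^2$. There is a
$c_1>0$ such that, for all small $h$, some target with $\|y_d\|\le1$ gives
$\|p-\hat p_h\|\ge c_1$.
\end{proposition}
\begin{proof}
In this proof, constants may depend on $\varrho$ and $c_0$. Fix
$0\ne\phi\in C_0^\infty(Q)$, and define $\hat p_h$ by the nodal values
$p_{ij}=(-1)^j\phi(ih,jh)$. Let $F(q_h)$ be the left-hand side of
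\eqref{eq:old2}. For small $h$, it vanishes on the basis functions of boundary
nodes. For the basis function $\varphi$ of an interior node $(ih,jh)$,
\begin{align*}
 (\partial_x\hat p_h,\partial_x\varphi)
 &=2p_{ij}-p_{i+1,j}-p_{i-1,j}=O(h^2),\\
 \lambda(\partial_t\hat p_h,\partial_t\varphi)
 &=\lambda(2p_{ij}-p_{i,j+1}-p_{i,j-1})=O(h^2).
\end{align*}
The stencil of $(\partial_t\hat p_h,\varphi)$ is antisymmetric with weights
$O(h)$, and opposite neighbors carry the same sign factor. So this term is
$O(h^2)$ as well, and $|F(q_h)|\lesssim\|q_h\|$ on $P_{Th}$.

Since $q_h(\cdot,1)=0$, we have $\|q_h\|\le\|q_h-\lambda\partial_tq_h\|$. Hence
there is an $f\in L_2(Q)$ with $\|f\|\lesssim1$ and
$F(q_h)=(f,q_h-\lambda\partial_tq_h)$ for all $q_h\in P_{Th}$. Let $\hat y_h$
solve \eqref{eq:old1}. Testing with $\hat y_h$ shows that it exists and that
$\|\hat y_h\|\lesssim1$. Then $(\hat y_h,\hat p_h)$ is the discrete solution
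for the target $y_d=\hat y_h-f$, and $\|y_d\|\lesssim1$.

By \eqref{eq:apriori}, the exact adjoint state satisfies
$\|p(\cdot,\cdot+h)-p\|\lesssim h$ on $(0,1)\times(0,1-h)$. The alternating
signs give $\|\hat p_h(\cdot,\cdot+h)-\hat p_h\|\gtrsim1$ on the same set. Thus
$\|p-\hat p_h\|\gtrsim1$ for small $h$, and we rescale the target.
\end{proof}

By \eqref{eq:apriori}, the best $L_2$-approximation error for these targets is
$O(h)$. The schemes \eqref{eq:old1}--\eqref{eq:old2} miss it by a factor of
order at least $h^{-1}$, whereas \eqref{eq:fem} satisfies \eqref{eq:L2data}.

\section{Conclusions}
\label{sec:concl}
With $O(N)$ spline test functions, the standard finite element spaces on a
shape-regular simplicial space-time mesh yield quasi-best approximations of
state and control, uniformly in $\varrho$. On convex polytopes, the estimate
holds in the norm of the cost functional. It gives order $k+1$ for smooth
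solutions, and on quasi-uniform meshes it implies a $\varrho$-independent
version of the energy estimate of \cite{LS}. On nonconvex polytopes, we proved
only the weighted estimate. Our analysis does not cover discontinuous diffusion
coefficients. The threshold $M_0$ has not been quantified and no computations
were carried out, so the practical choice of $M$ remains to be studied.

\end{document}
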